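# Near-Optimal Randomized First-Order Policies for MDPs with Exogenous Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic dynamic programming solves a first-order Markov decision process for all domain sizes at once, provided each action has a fixed finite list of outcomes. Independent exogenous events violate this condition. We show that the method extends to them if value functions and policies may mention random relations like those that drive the dynamics. Consider any discounted MDP with first-order dynamics, rational event probabilities, one action per step, and a first-order case statement as its reward. For every $\varepsilon>0$ we construct a single randomized first-order policy that is $\varepsilon$-optimal in *every finite state*. It uses neither counting nor an ordering of the objects. The result extends to additive rewards when $t$ actions can affect only polynomially many (in $t$) reward terms. Deterministic policies do not suffice in general, even in finite-variable logic with counting. The main step is to show that first-order logic with random relations can estimate the probabilities of its own formulae, for all parameter values simultaneously, on arbitrary finite structures.

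## 1 Introduction

Boutilier, Reiter and Price [2001] showed that value iteration can be carried out on first-order formulae, yielding policies that do not depend on the number of objects. Their construction decomposes each stochastic action into finitely many deterministic *nature's choices*. An expectation is then a finite sum, and each term can be obtained by logical regression.

Many domains have no such decomposition. When every box may spoil, or every shop may receive a customer, the number of outcomes grows exponentially with the domain. Sanner and Boutilier [2007] treated these *exogenous events* using linear value approximation and heuristic simplification. Joshi *et al.* [2013] gave an algorithm with a guarantee: it computes a lower bound on the optimal value when events change unary properties of single objects and the preconditions and rewards are suitably restricted. Khardon and Sanner [2017] survey the area and describe the general problem as open. The underlying question is whether a domain-independent first-order solution exists at all.

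An obvious idea is to estimate expectations by simulation, as in sparse sampling [Kearns *et al.*, 2002]. But a formula can tally only a fixed number of simulations directly, and a fixed number is too few. Among unboundedly many actions, some bad action will look good by chance. To maximize safely over $n$ actions one wants about $\log n$ samples of each, and these must be counted. Approximate counting is possible in first-order logic with built-in order and arithmetic [Ajtai and Ben-Or, 1984; Ajtai, 1993], but a relational state supplies neither. Without them, the zero-one law [Fagin, 1976] prevents even a formula with random relations from estimating the density of an arbitrary set. For randomized first-order logic on unordered structures, the amplification result of Eickmeyer and Grohe [2011] reduces the error only to a constant for each tuple.

In this paper we remove this obstacle, with no assumption on the structure of the states other than finiteness.

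1. First-order logic with random relations can estimate the probability of any of its own formulae, for all tuples at once, with polynomially small failure probability (Theorem 1).
2. Hence every discounted first-order MDP with exogenous events, as defined in Section 3, has an $\varepsilon$-optimal randomized first-order policy. The policy is computed from the domain description alone (Theorem 2). Additive rewards are covered when the agent's influence grows at most polynomially with time (Theorem 3).
3. Randomization is needed in general, and finitely many random bits per object are not enough (Theorem 4).

The proof of Theorem 1 is a dichotomy. Either a formula essentially depends on very few random events, or its own sensitivity to those events can be used to define a set of size about $(\log n)^{1/3}$. In the first case we estimate its probability by quantifying over the outcomes of those few events. In the second, the set lets us index and tally enough simulations.

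Several ingredients are borrowed. Random relations code all subsets of a small set, a device that goes back at least to Kaufmann and Shelah [1985]. Sets of logarithmic size are also a known boundary for logical limit laws. Koponen [2024], for example, eliminates aggregations over bounded-degree structures assuming that each neighbourhood type occurs either boundedly or superlogarithmically often. We use variants of arguments by Paturi *et al.* [1997], Simon [1983] and Lautemann [1983], and prove them in the form needed. To our knowledge, the dichotomy and Theorems 1–3 are new.

Section 2 recalls MDPs and Section 3 describes the representation. Section 4 derives the dynamic programming method. Section 5 gives the lower bounds, and Section 6 discusses what remains open.

## 2 Markov Decision Processes

An MDP has transition probabilities $\Pr(s,a,s')$, a reward $R$ and a discount factor $0\le\gamma<1$. For a function $V$ on states, put

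$$Q^V(a,s)=R(s)+\gamma\sum_{s'}\Pr(s,a,s')V(s'),\qquad (TV)(s)=\max_a Q^V(a,s),$$

where $a$ ranges over the executable actions. Value iteration sets $V^0=R$, $Q^t=Q^{V^{t-1}}$ and $V^t=TV^{t-1}$. The operator $T$ is a $\gamma$-contraction in the supremum norm. Its fixed point is the optimal value function $V^*$, and we write $Q^*=Q^{V^*}$ [Puterman, 1994].

For any policy $\pi$, including randomized and history-dependent ones, telescoping gives

$$V^*(s)-V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\,\big[V^*(s_t)-Q^*(a_t,s_t)\big].\tag{1}$$

## 3 First-Order Representation of Exogenous Events

### 3.1 Dice Formulae

A *state* is a finite structure for a fixed finite relational vocabulary, whose symbols we call fluents. Its domain $D$ has $n\ge1$ objects. No order on $D$ is assumed.

Fix an integer $b\ge2$. A *die symbol* $Z$, of any arity including zero, attaches a $b$-sided die $Z(\vec o)$ to each tuple of objects. A *roll* gives all dice independent uniform values in $\mathbb Z_b$. A *dice formula* is a first-order formula that may also use atoms $Z(\vec x)=i$. A formula without these atoms is *ordinary*. With the state understood, $P_\varphi(\vec o)$ denotes the probability that $\varphi(\vec o)$ is true. Taking $b$ to be a common denominator accommodates any finite set of rational probabilities.

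A *case statement* $\mathit{case}[\varphi_1,v_1;\dots;\varphi_j,v_j]$ has mutually exclusive and exhaustive conditions and rational values. It takes value $v_i$ when $\varphi_i$ holds. If the conditions are dice formulae, its value is a random variable. Case statements are added ($\oplus$) by conjoining their conditions pairwise.

### 3.2 Actions, Rewards and Policies

A *first-order MDP with exogenous events* consists of the following.

1. **Action types** $A(\vec x)$, finitely many, each with an ordinary precondition. Some action is executable in every state.
2. **Successor state axioms** $F(\vec y,do(A(\vec x),s))\equiv\Phi_{F,A}(\vec x,\vec y,s)$, one for each fluent and action type, where $\Phi_{F,A}$ is an arbitrary dice formula.
3. **A reward** $R$, given by an ordinary case statement with values in $[0,1]$, and a rational discount factor $\gamma<1$.

At each step the agent performs one action, nature rolls afresh, and the axioms determine the next state on the same domain. Nature's choices with rational probabilities correspond to dice of arity zero.

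As an example, take depots, trucks and boxes, with $b=2$. The agent ships the goods of one depot $v$, and each box independently survives with probability $1/2$. The agent wins if some truck arrives with its whole load:

$$\mathit{Won}(do(\mathit{ship}(v),s))\equiv\neg \mathit{Done}(s)\wedge\exists u\,\big[\mathit{At}(u,v,s)\wedge\forall x\,(\mathit{On}(x,u,s)\supset Z(x)=0)\big].$$

Shipping is always executable, makes $\mathit{Done}$ true, and changes no other fluent. The reward is 1 if $\mathit{Won}$ holds and 0 otherwise. A depot with $j$ trucks, each carrying $w$ boxes of its own, wins with probability $1-(1-2^{-w})^j$. This is the "tribes" function of Ben-Or and Linial [1985].

A *randomized first-order policy* consists of one dice formula $\pi_A(\vec x)$ per action type. For every state and roll, these must select a nonempty set of executable actions. At each step the agent rolls its own dice afresh and performs any selected action. Our guarantees hold however this tie is broken.

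### 3.3 Sensitivity and Influence

Let $E$ be a finite set of dice and $f:\mathbb Z_b^E\to\{0,1\}$. Write $z[e\leftarrow a]$ for $z$ with die $e$ set to $a$. Die $e$ is *sensitive* at $z$ if $f(z[e\leftarrow a])$ varies with $a$. Let $\mathrm{Sens}(f,z)$ be the set of sensitive dice and $\mathrm{sens}(f,z)$ its size. The *influence* $\mathrm{Inf}_e(f)$ is the probability that $e$ is sensitive at a random $z$. Rerolling dice one at a time shows that

$$\Pr[\text{rerolling all dice outside }J\text{ changes }f]\le\sum_{e\notin J}\mathrm{Inf}_e(f).\tag{2}$$

The first lemma is a tail bound in the style of the satisfiability coding lemma [Paturi *et al.*, 1997]; see also Gopalan *et al.* [2016].

**Lemma 1** *If $f$ is a disjunction of functions that each depend on at most $w\ge1$ dice, then $\Pr[\mathrm{sens}(f,z)\ge4bw^2j]\le2^{-j}$ for every integer $j\ge1$.*

*Proof.* If $f(z)=1$, at most $w$ dice are sensitive. So suppose $f(z)=0$ and $\mathrm{sens}(f,z)\ge4bw^2j$. For each sensitive $e$, choose a value $a_e$ and a disjunct $f_e$ that is true at $z[e\leftarrow a_e]$. Join $e$ to the at most $w-1$ other sensitive dice on which $f_e$ depends. The resulting graph is $(2w-1)$-colourable, so it has an independent set of size $2bwj$.

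For a subset $J$ of this set, let $z^J$ result from setting each $e\in J$ to $a_e$. By independence, $f(z^J)=1$ whenever $J\ne\emptyset$. There are $\binom{2bwj}{j}\ge(2bw)^j$ distinct points $z^J$ with $|J|=j$.

Conversely, the first disjunct true at $z^J$ depends on some die of $J$, since it is false at $z$. Naming that die and its old value takes one of at most $bw$ choices and undoes one change. Repeating this $j$ times recovers $z$. Thus each point arises from at most $(bw)^j$ points $z$, and double counting gives the bound. ∎

The second lemma is a robust form of an argument of Simon [1983].

**Lemma 2** *If $\Pr[\mathrm{sens}(f,z)>r]\le\beta$, then every die has influence at most $b|E|\beta$ or at least $b^{-br-1}$.*

*Proof.* Let $\mu=\mathrm{Inf}_e(f)>0$. Let $G$ be the set of points where $e$ is sensitive, and let $Y$ be uniform on $G$. Call $e'$ an *exit* at $z\in G$ if some change of $z$ at $e'$ leaves $G$. With entropy in base $b$,

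$$|E|-\log_b(1/\mu)=H(Y)\ge\sum_{e'}H(Y_{e'}\mid\text{all other dice})\ge|E|-\mathbb E[\text{number of exits at }Y].$$

Membership in $G$ does not depend on die $e$, so $e$ is never an exit. If an exit $e'$ leads from $z$ to $z'\notin G$, then $f(z[e\leftarrow a])$ varies with $a$ while $f(z'[e\leftarrow a])$ does not. So $e'$ is sensitive at some $z[e\leftarrow a]$. The number of exits at $z$ is therefore at most $\sum_a\mathrm{sens}(f,z[e\leftarrow a])$. Averaging over $G$ gives

$$\log_b(1/\mu)\le b\,\mathbb E[\mathrm{sens}(f,Y)]\le br+b|E|\beta/\mu.$$

If $\mu>b|E|\beta$, the right side is less than $br+1$. ∎

## 4 Dynamic Programming with Exogenous Events

Regression through a successor state axiom still works when the axiom mentions dice: we substitute $\Phi_{F,A}$ for $F$. What is missing is a logical implementation of expectation. We construct one and then use it in value iteration.

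### 4.1 First-Order Estimation of Probabilities

We are given a dice formula $\varphi(\vec x)$, rationals $\theta\in[0,1]$ and $\delta>0$, and an integer $c\ge1$. Call an answer for $\vec o$ *correct* unless it is "no" while $P_\varphi(\vec o)\ge\theta+\delta$, or "yes" while $P_\varphi(\vec o)\le\theta-\delta$. We want a dice formula $\psi(\vec x)$ that, with probability at least $1-(n+1)^{-c}$, is correct for all $\vec o$ at once.

There are finitely many states with one object, and an ordinary formula can answer exactly on these. So let $n\ge2$. We may assume that $\varphi$ contains a die atom and is built using $\neg$, binary $\vee$ and $\exists$. Let $h$ be the height of its syntax tree, atoms having height 0.

**Parameters.** Fix a state, and let $E$ be the set of dice belonging to the die symbols of $\varphi$. An *instance* is a subformula of $\varphi$ together with values for its free variables. We regard it as a function $\mathbb Z_b^E\to\{0,1\}$, and write $\mathcal G$ for the family of instances. Put

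$$k=5h+6,\qquad B=b^{b+1},\qquad K=4b(k+1).$$

Let $I=D^d$ and $\nu=|I|$, where the constant $d$ is chosen so that, for all $n\ge2$,

$$\nu\ge\max\{\,b(|E|+1),\ |\mathcal G|,\ (n+1)^c,\ \nu_0\,\}.$$

Here $\nu_0$ is a constant, computable from $b$, $h$ and $\delta$, large enough for the asymptotic comparisons below. Implied constants also depend only on these three quantities. Finally, put

$$L=\log_2\nu,\qquad m=\lfloor L^{1/3}\rfloor+1.$$

The sets $E$, $\mathcal G$ and $I$ are indexed by finite disjoint unions of powers of $D$. Quantifiers over them, and die symbols indexed by them, are thus abbreviations in our language. In particular, $\psi$ can use a family of independent rolls of $E$ indexed by any product of these sets. By substituting for die atoms, it can evaluate any instance on such a roll, even after overwriting some dice with definable values.

#### The Dichotomy

For $g\in\mathcal G$, let

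$$J_g=\{e:\mathrm{Inf}_e(g)\ge\nu^{-1/2}\},\qquad \eta(g)=\sum_{e\notin J_g}\mathrm{Inf}_e(g).$$

Call $g$ *concentrated* if $\eta(g)\le\nu^{-6}$. Call an integer $x$ *available* if, for some $g\in\mathcal G$, either

- $\Pr[\mathrm{sens}(g,z)=x]\ge\nu^{1-k}$, or
- $g$ is concentrated and $|J_g|=x$.

We shall see that $\psi$ can define a set of each available size. Let $r$ be the largest available integer below $m$. A die atom makes 1 available, so $r\ge1$.

**Lemma 3** *Either some integer in $[m,KB^rL]$ is available, or every $g\in\mathcal G$ is concentrated and has $|J_g|\le r$.*

*Proof.* Suppose the first alternative fails. Then no integer in $(r,KB^rL]$ is available. We show by induction that an instance $g$ of height $j$ satisfies $|J_g|\le r$ and $\eta(g)\le\nu^{5j-k}$. This suffices, since $5j-k\le-6$.

An atom has $|J_g|\le1$ and $\eta(g)=0$, and negation changes no influence. In the remaining cases, $g$ is a disjunction of at most $n$ instances $g_i$ of smaller height.

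By (2), a suitable fixing of the dice outside $J_{g_i}$ turns $g_i$ into a function $g_i'$ of at most $r$ dice with $\Pr[g_i\ne g_i']\le\nu^{5j-5-k}$. Let $g'=\bigvee_i g_i'$, so that $\Pr[g\ne g']\le\nu^{5j-4-k}$. The sensitive sets of $g$ and $g'$ at $z$ can differ only if the functions differ at $z$ or at one of its $(b-1)|E|$ neighbours. This has probability at most $\nu^{5j-3-k}$.

Apply Lemma 1 to $g'$, noting that $4br^2\lceil kL\rceil\le KB^rL$. We obtain

$$\Pr[\mathrm{sens}(g,z)>KB^rL]\le\nu^{-k}+\nu^{5j-3-k}.$$

At most $|E|$ values of the sensitivity lie in $(r,KB^rL]$. None is available, so each has probability below $\nu^{1-k}$. As $j\ge1$,

$$\Pr[\mathrm{sens}(g,z)>r]\le\nu^{2-k}+\nu^{5j-3-k}\le\beta,\qquad\text{where }\beta=\nu^{5j-2-k}.$$

By Lemma 2, each influence is either at most $\nu\beta<\nu^{-1/2}$ or at least $b^{-br-1}$. The latter exceeds $\nu^{-1/2}$, because $r<m=o(L)$. So $J_g$ consists of the dice of the second kind, and $\eta(g)\le\nu^2\beta=\nu^{5j-k}$.

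The influences sum to $\mathbb E[\mathrm{sens}(g,z)]\le r+|E|\beta\le r+1$. Hence

$$|J_g|\le(r+1)b^{br+1}\le bB^r\le KB^rL.$$

Since $g$ is concentrated, $|J_g|$ is available. It is therefore at most $r$. ∎

#### Constructing the Formula

We build $\psi$ in five steps, each using fresh die symbols. Each step comes with an event, labelled (a)–(e), that fails with probability $O(\nu^{-4})$.

**Step 1: Observing sets.** Take rolls $z_i$ for $i\in I^k$ and $z_i'$ for $i\in I$. Define

$$S_g=\bigcup_{i\in I}\mathrm{Sens}(g,z_i').$$

Let $\mathcal U$ be the family of all sets $S_g$ and $\mathrm{Sens}(g,z_i)$. One dice formula with parameters defines this family.

> **(a)** $S_g=J_g$ for every concentrated $g$, and every available integer is the size of a member of $\mathcal U$.

A given die of $J_g$ is missed with probability at most $\exp(-\nu^{1/2})$. For concentrated $g$, some die outside $J_g$ enters $S_g$ with probability at most $\nu\,\eta(g)\le\nu^{-5}$. A sensitivity value of probability at least $\nu^{1-k}$ is missed by all the $z_i$ with probability at most $\exp(-\nu)$. A union bound establishes (a).

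**Step 2: Thinning.** For $X,U\in\mathcal U$ and $y\in I^{2K+2}$, use a new die symbol $Z'$ to define

$$M(X,U,y)=\{e\in X:\ Z'(e,u,i,y)=0\text{ for all }u\in U\text{ and }1\le i\le b+1\}.$$

Let $\mathcal M$ be the family of these sets. Each element of $X$ is kept independently with probability $B^{-|U|}$.

> **(b)** If some integer in $[m,KB^rL]$ is available, then $\mathcal M$ contains a set of size exactly $m$.

Given (a), choose $U$ with $|U|=r$ and $X$ with $m\le|X|\le KB^rL$. Put $q=B^{-r}$. We have $1-q\ge4^{-q}$, since $q\le1/2$, and also $rm=o(L)$. So for each $y$,

$$\Pr[\,|M(X,U,y)|=m\,]\ge q^m(1-q)^{|X|}\ge B^{-rm}4^{-KL}\ge\nu^{-2K-1}.$$

The $\nu^{2K+2}$ choices of $y$ are independent trials. All fail with probability at most $\exp(-\nu)$.

**Step 3: Recognizing useful sets.** For $\ell=2,3$, take a die symbol $C_\ell$ indexed by $E^\ell\times I$. On a set $M\subseteq E$, the index $y\in I$ *codes* the relation $\{\vec e\in M^\ell:C_\ell(\vec e,y)=0\}$. Call $M$ *$\ell$-small* if every $\ell$-ary relation on $M$ has a code. This is a first-order condition: the empty relation has a code, and adding one tuple to a coded relation gives a coded relation.

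There are only $\nu$ codes, so an $\ell$-small set satisfies $|M|^\ell\le L$. For a near converse, put $\lambda=L/(2\log_2b)$.

> **(c)** For $\ell=2,3$, every $M\in\mathcal U\cup\mathcal M$ with $|M|^\ell\le\lambda$ is $\ell$-small.

Such a set carries at most $\nu^{1/2}$ relations. Each index codes a given one with probability at least $b^{-\lambda}=\nu^{-1/2}$. So (c) fails with probability at most $\nu^{O(1)}\exp(-\nu^{1/2})$.

A *ruler* is a member of $\mathcal M$ that is 2-small but not 3-small. Under (c), every ruler has more than $\lambda^{1/3}$ elements. Moreover, every member of $\mathcal M$ of size $m$ is a ruler, because $m^2\le\lambda$ and $m^3>L$.

On a 2-small set $M$, quantifiers over $I$ simulate quantifiers over unary and binary relations. This allows counting. Let $X_1,\dots,X_t\subseteq M$ be definable, with $t$ fixed, and let $\theta=p_1/p_2$. Then $\sum_i|X_i|\ge\theta t|M|$ holds iff $p_1t$ copies of $M$ inject into $p_2$ copies of the disjoint union of the $X_i$. Such an injection is a fixed finite tuple of binary relations on $M$.

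**Step 4: The majority test.** Take rolls indexed by $(e_1,e_2,e_3,e_4)\in E^4$. Given $M$ and $\vec o$, let a triple $(e_1,e_2,e_3)\in M^3$ vote yes if $\varphi(\vec o)$ is true on the corresponding roll for at least a $\theta$ fraction of the $e_4\in M$. Take the majority of these votes over $e_3$, then over $e_2$, then over $e_1$, resolving ties as yes. When $M$ is 2-small, this test is first-order by Step 3.

> **(d)** The majority test is correct for every $\vec o$ and every $M\in\mathcal M$ with $|M|>\lambda^{1/3}$.

By Hoeffding's inequality, a vote is incorrect with probability at most $\exp(-2\delta^2|M|)$. A majority of $|M|$ independent votes, each incorrect with probability at most $p$, is incorrect with probability at most $(4p)^{|M|/2}$. After three rounds, the error is

$$\exp(-\Omega(|M|^4))\le\exp(-\Omega(L^{4/3})).$$

This is smaller than any fixed power of $1/\nu$, so a union bound establishes (d).

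**Step 5: The shift test.** Take one more roll $z_0$. Given $\vec o$, let $g$ be the instance $\varphi(\vec o)$ and let $S=S_g$. For $\rho\in\mathbb Z_b^S$, let $g_0(\rho)$ be the value of $g$ on $z_0$ overwritten by $\rho$. Let $p_0$ be the mean of $g_0$, and fix an integer $t>2\ln b/\delta^2$.

If $S$ is empty, the test answers yes iff $g(z_0)=1$. Otherwise, following the idea of Lautemann [1983], it answers yes iff the following holds:

*There are $\rho_{i,e}\in\mathbb Z_b^S$, for $1\le i\le t$ and $e\in S$, such that for every $\tau\in\mathbb Z_b^S$, at least a $\theta$ fraction of the pairs $(i,e)$ satisfy $g_0(\rho_{i,e}+\tau)=1$.*

The $\rho_{i,e}$ together are described by $tb$ binary relations on $S$, and $\tau$ by $b$ unary ones. So this test is first-order when $S$ is 2-small.

If $p_0<\theta$, the answer is no, since the fraction averages to $p_0$ over $\tau$. If $p_0\ge\theta+\delta/2$, the answer is yes. Indeed, randomly chosen $\rho_{i,e}$ fail for a given $\tau$ with probability at most $\exp(-\delta^2t|S|/2)<b^{-|S|}$, so some choice works for all $\tau$. Both conclusions also hold when $S$ is empty.

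> **(e)** For every $\vec o$ such that $g=\varphi(\vec o)$ is concentrated, the mean of $g$ over the dice in $J_g$, with the other dice fixed as in $z_0$, is within $\delta/2$ of $P_\varphi(\vec o)$.

By (2) and Jensen's inequality, the expected absolute difference is at most $\eta(g)$. By Markov's inequality and a union bound, (e) fails with probability at most $2\nu^{-5}/\delta$.

**Assembly.** Let $\psi(\vec x)$ say:

*Either the majority test answers yes on some ruler, or there is no ruler and the shift test answers yes.*

Suppose (a)–(e) hold. If there is a ruler, then by (c) and (d) the majority test is correct on every ruler, and so $\psi$ is correct.

If there is no ruler, then by (b) and (c) no integer in $[m,KB^rL]$ is available. By Lemma 3, each $g=\varphi(\vec o)$ is concentrated and has $|J_g|<m$. By (a), $S_g=J_g$, and by (c) this set is 2-small. So the formula expresses the shift test faithfully, and by (e) the test is correct.

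The five events hold together with probability at least $1-1/\nu\ge1-(n+1)^{-c}$. The syntax of $\psi$ depends on neither the state nor $n$. We have proved:

**Theorem 1** *Given a dice formula $\varphi(\vec x)$, rationals $\theta\in[0,1]$ and $\delta>0$, and an integer $c\ge1$, one can compute a dice formula $\psi(\vec x)$ with the following property. In every finite state with $n$ objects, with probability at least $1-(n+1)^{-c}$, every tuple $\vec o$ satisfies*

$$P_\varphi(\vec o)\ge\theta+\delta\ \Rightarrow\ \psi(\vec o),\qquad P_\varphi(\vec o)\le\theta-\delta\ \Rightarrow\ \neg\psi(\vec o).$$

For $b=2$, the dice formulae whose probabilities avoid $(1/3,2/3]$ form the logic BPFO of Eickmeyer and Grohe [2011]; see also Eickmeyer [2011]. Taking $\theta=1/2$ and $\delta=1/6$ shows that BPFO admits polynomially small error on unordered structures. It follows that its queries are closed under first-order quantification.

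### 4.2 Symbolic Dynamic Programming

Put $\Lambda=1/(1-\gamma)$. Let $C(\vec x)=\mathit{case}[\varphi_i,v_i]$ be a dice case statement with values in $[0,\Lambda]$.

Apply Theorem 1 to each $\varphi_i$, with thresholds $1/N,2/N,\dots,1$ and tolerance $1/N$. When all answers are correct, the fraction of thresholds accepted is within $2/N$ of $P_{\varphi_i}$. Weight these fractions by the $v_i$, add them, and clip the result to $[0,\Lambda]$. For large enough $N$ and $c$, this gives a dice case statement $\mathit{Est}_\delta[C]$ such that, in every state,

$$\Pr\big[\,|\mathit{Est}_\delta[C](\vec o)-\mathbb E\,C(\vec o)|\le\delta\text{ for all }\vec o\,\big]\ge1-\delta.\tag{3}$$

Let the variable $a$ range over the ground actions of all types, which again form a finite union of powers of $D$. Write $\mathit{Regr}(\hat V,a)$ for the result of replacing each fluent in $\hat V$ by the right side of its successor state axiom. The die symbols of $\hat V$ are first renamed apart from nature's.

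The algorithm sets $\hat V^0=R$ and repeats two steps:

1. $\hat Q^t(a)=R\oplus\gamma\cdot\mathit{Est}_\delta[\mathit{Regr}(\hat V^{t-1},a)]$.
2. $\hat V^t=\max_a\hat Q^t(a)$, over executable $a$.

The maximization is that of Boutilier *et al.* [2001]. The case for a value $v$ says that some executable action has value $v$ and none has a larger value. All values remain in $[0,\Lambda]$.

To bound the error, let $W^t(s)=\mathbb E\,\hat V^t(s)$. Nature's dice are independent of those in $\hat V^{t-1}$, so

$$\mathbb E\,\mathit{Regr}(\hat V^{t-1},a)(s)=\sum_{s'}\Pr(s,a,s')\,W^{t-1}(s').$$

By (3), with probability at least $1-\delta$, $\hat Q^t$ is within $\delta$ of $Q^{W^{t-1}}$ for all executable actions. Hence $\|W^t-TW^{t-1}\|\le\delta+\delta\Lambda\le2\delta\Lambda$. Contraction then gives $\|W^t-V^t\|\le2\delta\Lambda^2$ for every $t$. Consequently, in every state,

$$\Pr\big[\,|\hat Q^t(a,s)-Q^t(a,s)|\le3\delta\Lambda^2\text{ for all executable }a\,\big]\ge1-\delta.\tag{4}$$

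Choose $t\ge1$ with $\gamma^t\le\delta$. Since $\|Q^t-Q^*\|\le\gamma^t\Lambda$, on the event in (4) the estimates are within $4\delta\Lambda^2$ of $Q^*$.

Let $\pi$ select the executable actions with $\hat Q^t(a)=\hat V^t$. This set is never empty. Whichever member is performed, the expected value of $V^*(s)-Q^*(a,s)$ is at most $8\delta\Lambda^2+\delta\Lambda\le9\delta\Lambda^2$. By (1), the total loss is at most $9\delta\Lambda^3$. Taking $\delta=\varepsilon/(9\Lambda^3)$ gives our main result.

**Theorem 2** *Given a first-order MDP with exogenous events, as in Section 3.2, and a rational $\varepsilon>0$, one can compute a randomized first-order policy $\pi$ and a dice case statement $\hat V$ such that every finite state $s$ satisfies*

$$V^\pi(s)\ge V^*(s)-\varepsilon\qquad\text{and}\qquad\Pr\big[\,|\hat V(s)-V^*(s)|\le\varepsilon\,\big]\ge1-\varepsilon.$$

*The first bound holds however ties among the selected actions are broken.*

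The computation is purely syntactic. It needs no theorem prover and no information about the number of objects.

### 4.3 Additive Rewards

Now let $R(s)$ be the number of tuples satisfying an ordinary formula $\chi(\vec y)$. Values then grow with $n$, so an error of $\varepsilon$ in the total is a much stronger requirement than an error of $\varepsilon$ per object.

Suppose a no-op is always executable, and let $\mathcal C$ be a class of states closed under transitions. Say that the agent has *polynomial influence* on $\mathcal C$ if some given polynomial $p$ has the following property. From any state in $\mathcal C$, compare $t$ arbitrary actions with $t$ no-ops, using the same rolls. Then the two resulting extensions of $\chi$ differ in at most $p(t)$ tuples.

The inventory domain of Joshi *et al.* [2013], with a no-op, has $p(t)=t$. An action restocks at most one shop, and customers affect each shop separately.

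Put $\Gamma=\sum_t\gamma^tp(t)$. Given $\alpha>0$, choose $H\ge1$ with $\sum_{t>H}\gamma^tp(t)\le\alpha$. Give each fluent a *shadow* copy that follows the no-op axioms using the same dice. A state of the enlarged MDP is a pair $(s,s')$. Give it reward $R(s)-R(s')$ if the two extensions of $\chi$ differ in at most $\max_{t\le H}p(t)$ tuples, and reward 0 otherwise. This is an ordinary case statement, which we can rescale to $[0,1]$.

Start from $(s,s)$ with $s\in\mathcal C$. The rewards at times $0,\dots,H$ are then the exact differences. The shadow reveals nothing about future rolls. So the best expected discounted sum of exact differences, beginning with action $a$, is $Q^*(a,s)-V^{\mathrm{noop}}(s)$. The enlarged MDP's $Q^H(a,(s,s))$, before rescaling, is therefore within $\alpha$ of this quantity.

Apply (4), and identify each shadow fluent with its original. We obtain a dice case statement that, with probability at least $1-\alpha$, is within $2\alpha$ of $Q^*(a,s)-V^{\mathrm{noop}}(s)$ for all executable $a$. The subtracted term does not depend on $a$, and the difference has absolute value at most $\Gamma$. So the greedy policy loses at most $(4+2\Gamma)\alpha$ per step in expectation. Choosing $\alpha$ small and using (1), we have:

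**Theorem 3** *Let the dynamics be as in Section 3.2, with an always executable no-op, and let the reward count the tuples satisfying an ordinary formula. Suppose the agent has polynomial influence on a class $\mathcal C$ of finite states closed under transitions. Then for every rational $\varepsilon>0$ one can compute a randomized first-order policy with $V^\pi\ge V^*-\varepsilon$ throughout $\mathcal C$.*

## 5 Why the Policy Needs Dice

Every finite discounted MDP has a deterministic optimal policy. This fails badly once a single formula must serve all domain sizes. Assume $\gamma>0$, and consider initial states in which $\mathit{Done}$ and $\mathit{Won}$ are false.

**The shipping domain.** Consider a policy of quantifier rank $q\ge1$ whose die symbols have arity at most one. Fix the values of its nullary dice. The remaining dice colour the objects with a fixed number $\kappa$ of colours.

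Choose an even $w$ with $2^{w/2}\ge q\kappa(q+1)^\kappa$, and put $w$ boxes on every truck. A *good* depot has $4^w$ trucks and wins with probability at least $1-\exp(-2^w)$. A *bad* depot has $2^{w/2}$ trucks and wins with probability at most $2^{-w/2}$. Take the disjoint union of one good depot and $N$ bad ones.

Classify a truck by its colour and by its number of boxes of each colour, counted up to $q$. There are at most $\kappa(q+1)^\kappa$ classes. From any coloured good depot we can therefore delete trucks until $2^{w/2}$ remain, preserving the size of each class, counted up to $q$. The result is a coloured bad depot.

By the Ehrenfeucht–Fraïssé game, these two depots satisfy the same formulae of rank $q$. If both occur in a disjoint union, they also satisfy the same formulae of rank $q$ there.

As $N\to\infty$, with probability tending to one, every colouring occurs on at least $\sqrt N$ bad depots. Whenever the policy selects the good depot, it then selects at least $\sqrt N$ bad ones too. Even with uniform tie-breaking, it wins with probability at most $2^{-w/2}+o(1)$. Since $w$ can be arbitrarily large, its loss comes arbitrarily close to $\gamma$, the largest loss possible in this domain.

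**Counting does not replace dice.** Let $C^\omega_{\infty\omega}$ denote infinitary logic with counting quantifiers and finitely many variables per formula. It contains fixed-point logic with counting. Eickmeyer and Grohe [2011, Theorem 4.1] give a class of finite structures that is not definable in $C^\omega_{\infty\omega}$, together with a dice sentence $\varphi$, for $b=2$, whose probability exceeds $2/3$ on the class and is 0 elsewhere.

Form a one-shot MDP like the shipping domain, with two actions. The action $\mathit{bet}$ wins if $\varphi$ holds, and $\mathit{pass}$ wins with probability $1/2$. A deterministic policy that loses less than $\gamma/6$ in every initial state, however ties are broken, must select $\mathit{bet}$ exactly on the class. Its selection formula would then define the class. In summary:

**Theorem 4** *Let $\gamma>0$.*

1. *In the shipping domain, every first-order policy using only nullary and unary dice has loss arbitrarily close to $\gamma$ on suitable finite states. This includes every deterministic first-order policy.*
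2. *There is a first-order MDP with exogenous events in which every deterministic policy definable in $C^\omega_{\infty\omega}$ loses at least $\gamma/6$ in some finite state, under worst-case tie-breaking.*

The shipping dynamics use only one unary die. So a near-optimal policy may need dice of higher arity than nature's.

## 6 Concluding Remarks

Ordinary case statements cannot represent near-optimal behaviour under exogenous events in general. Case statements with dice can. They are closed under the Bellman backup to any prescribed accuracy, uniformly over finite domains, so the language used to describe these MDPs also suffices to describe their solutions.

The construction is not yet practical. The size and arity of the formulae grow rapidly with the number of backups, and we have not implemented it. It would be useful to know the least arity that near-optimal policies require, and which classes of states allow the dice to be removed. Our proof also uses finiteness throughout, whereas the original method applies to infinite domains. Whether Theorem 1 has an analogue for countable structures remains open.
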